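\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\begin{center}
{\LARGE\bf Brownian exit times, quotients with real zeros and a characterization of the ball among smooth bounded domains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrule\bigskip

\noindent{\bf Abstract.}
For every starting point, the moment generating function of the Brownian exit time from a ball is a quotient of entire functions with real zeros. We prove that no other bounded domain of $\R^n$, $n\ge2$, with $C^\infty$ boundary has this property. In particular, balls are the only such domains whose exit times all belong to the Bondesson class. Neither convexity nor connectedness of the boundary is assumed. The property is also shown to fail for bounded convex polytopes.

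\bigskip\noindent\hrule

\section{Introduction}

Let $\tau$ be the first exit time of a standard Brownian motion from a bounded domain $D\subset\R^n$, and write $u(x,z)=\E_x[e^{z\tau}]$, so that $u(x,it)$ is the characteristic function of $\tau$. For the unit ball of $\R^3$,
$$
u(0,z)=\frac{\sqrt{2z}}{\sin\sqrt{2z}}\qquad\text{and}\qquad
u(x,z)=\frac{\sin(|x|\sqrt{2z})}{|x|\sin\sqrt{2z}},\quad x\ne0 .
$$
The first law is an infinite convolution of exponential laws, and the second is an infinite convolution of exponential laws mixed with an atom at zero. The same happens in every dimension (Ciesielski and Taylor \cite{CT}, Kent \cite{Kent78}). If $\zeta_1<\zeta_2<\cdots$ are the positive zeros of the Bessel function $J_{n/2-1}$, then for the ball of radius $R$
\begin{equation}\label{ball}
u(x,z)=\prod_{j=1}^\infty\frac{1-z/b_j}{1-z/a_j},\qquad
a_j=\frac{\zeta_j^2}{2R^2}<b_j=\frac{\zeta_j^2}{2|x|^2}\le\infty .
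\end{equation}
Ferreiro-Castilla and Utzet \cite{FU} developed an inversion theory for quotients of this kind, with (\ref{ball}) among their main examples, and pointed out that the corresponding laws belong to the Bondesson class \cite[Chapter 9]{SSV}.

Formula (\ref{ball}) has a one-dimensional explanation: the radial part of Brownian motion is a diffusion, and Sturm--Liouville theory applies (Kent \cite{Kent80}). Part of the structure survives in any bounded domain. The function $u(x,\cdot)$ extends meromorphically to the plane, and its poles are real because the Dirichlet Laplacian is self-adjoint. Self-adjointness says nothing about the zeros. This leads to the question of which domains have exit laws of the type (\ref{ball}).

We answer it for bounded domains with $C^\infty$ boundary in dimension $n\ge2$. If such a domain is not a ball, then $u(x,z)$ vanishes for some $x\in D$ and some non-real $z$, and $|z|$ can be taken arbitrarily large (Theorem \ref{main}). Hence the ball is characterized by each of three properties, required for all starting points: a factorization with real zeros as in (\ref{ball}), membership of the Bondesson class, and the absence of non-real zeros.

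The closest results known to us characterize the ball by asking that some quantity be constant on a hypersurface. This is the normal derivative of the mean exit time in Serrin \cite{Serrin}, the law of the exit time in Magnanini and Sakaguchi \cite{MSa}, and infinitely many Neumann eigenfunctions in Berenstein and Yang \cite{BY}. Our hypothesis does not compare different starting points at all. The relation between the poles of $u$ and exit time moments was studied by McDonald and Meyers \cite{MM}, and Kratz and Langford \cite{KL} recover the starting point from such moments in particular domains. We know of no earlier work on the reality of the zeros for general domains.

The proof has three steps. First, by following a real zero as the starting point moves, we find a point $x_0$ at which all but finitely many zeros have escaped to infinity. This forces the poles to be as sparse as those of a ball of radius $r=\operatorname{dist}(x_0,\partial D)$. Second, we pass to the wave equation. The sparseness implies that from each boundary point there is a billiard trajectory that leaves and returns perpendicularly within length $2r$, and the absence of non-real zeros confines the focal points to the cut locus. Obtaining closed trajectories from a thin spectrum is in the spirit of Duistermaat and Guillemin \cite{DG}, and we use the propagation of singularities as it is used in control theory \cite{BLR}. Third, a geometric argument shows that only a ball meets these conditions.

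We end with three examples. A spherical shell shows that an open set of starting points is not enough. Convex polytopes, which are not covered by the main theorem, always have non-real zeros. The equilateral triangle nevertheless has one starting point whose exit time is an infinite convolution of exponential laws.

\section{Construction of an entire function from the poles}\label{S2}

Until Section \ref{S5}, $D\subset\R^n$, $n\ge2$, is a bounded connected open set with $C^\infty$ boundary. We write $\nu(y)$ for the inner unit normal at $y\in\partial D$ and $d(x)=\operatorname{dist}(x,\partial D)$. The letter $K$ denotes a positive constant that may change from line to line.

Let $a_1<a_2<\cdots$ be those Dirichlet eigenvalues of $-\frac12\Delta$ whose eigenspace is not orthogonal to the constant function $1$, and let $\phi_j\neq0$ be the projection of $1$ on that eigenspace. Put $k_j=\sqrt{2a_j}$ and $U(x,k)=u(x,k^2/2)$. Then
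$$
(\Delta+k^2)U=0\ \text{ in }D,\qquad U=1\ \text{ on }\partial D,
$$
and $u=\sum_j a_j\phi_j/(a_j-z)$ in $L^2(D)$. Hence, for every $N\ge1$,
\begin{equation}\label{pf}
U(\cdot,k)=\sum_{i=0}^{N-1}k^{2i}(-\Delta)^{-i}1
+k^{2N}\sum_j\frac{\phi_j}{2k_j^{2N-1}}\Big(\frac1{k_j-k}+\frac1{k_j+k}\Big).
\end{equation}
For any given $l$, the series $\sum_jk_j^{1-2N}\phi_j$ converges absolutely in $C^l(\overline D)$ when $N$ is large. It follows that $U$ and its derivatives in $x$ grow at most polynomially in $|\im k|\ge1$, uniformly in $x$. It also follows that $U(x,\cdot)$ is of bounded type, that is, a quotient of bounded analytic functions, in the upper and in the lower half-plane, because this is true of Cauchy transforms of finite measures. By Varadhan \cite{Var},
\begin{equation}\label{var}
\lim_{\kappa\to\infty}\kappa^{-1}\log U(x,i\kappa)=-d(x).
\end{equation}
In particular $U(x,\cdot)$ is not rational for $x\in D$, and there are infinitely many $a_j$.

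We will work under the following hypothesis.
\begin{enumerate}[(R)]
\item There is $R_0>0$ such that $u(x,z)\ne0$ whenever $x\in D$, $z\notin\R$ and $|z|\ge R_0$.
\end{enumerate}

An entire function $F$ of exponential type is in the \emph{Cartwright class} if $\int_\R(1+k^2)^{-1}\log^+|F(k)|\,dk$ is finite. Two classical theorems about this class are needed. By Krein's theorem (see Levin \cite[Lecture 16]{Levin}), an entire function of bounded type in both half-planes is in the Cartwright class, and its type is $\limsup_{\kappa\to\pm\infty}|\kappa|^{-1}\log|F(i\kappa)|$. By the Beurling--Malliavin theorem \cite{BM}, for $F$ in the Cartwright class there are nonzero entire functions $M$ of arbitrarily small exponential type such that $MF$ is bounded on $\R$.

\begin{proposition}\label{escape}
Assume {\rm(R)}. There are a point $x_0\in D$ and a polynomial $P$ such that $g(z)=P(z)/u(x_0,z)$ is entire and its zeros are exactly the $a_j$. The function $g(k^2/2)$ is in the Cartwright class and has type $r=d(x_0)$.
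\end{proposition}

\begin{proof}
Take a real entire function $g_0$ with $g_0(0)=1$ whose zeros are the $a_j$, all simple, and put $h(x,z)=g_0(z)u(x,z)$. This function is entire in $z$, smooth in $x\in\overline D$, and $h(x,0)=1$. For each $z$, $h(\cdot,z)$ solves $(\frac12\Delta+z)h=0$, so it is real analytic in $D$. It does not vanish identically, since its boundary value is $g_0(z)$ and
\begin{equation}\label{res}
h(x,a_j)=-a_jg_0'(a_j)\phi_j(x).
\end{equation}

Fix $j$ with $a_j>R_0$. Order the zeros of $h(x,\cdot)$ by modulus, with multiplicity, and let $\beta(x)$ be the modulus of the $j$-th one, or $\infty$ if there are fewer than $j$. By Rouch\'e's theorem, $\beta:\overline D\to(0,\infty]$ is continuous. It equals $a_j$ on $\partial D$. Since
$$
\int_{\partial D}\partial_\nu\phi_j=2a_j\int_D\phi_j=2a_j\int_D\phi_j^2>0,
$$
there are points $x$ arbitrarily close to $\partial D$ with $\phi_j(x)>0$. By (\ref{res}), as $x$ approaches $\partial D$ the $j$-th zero is $a_j+a_j\phi_j(x)(1+o(1))$. Therefore $\beta^*=\max\beta>a_j$.

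Suppose that $\beta^*<\infty$. For $a_j<\lambda<\beta^*$ the set $\Omega_\lambda=\{\beta>\lambda\}$ is open, nonempty and relatively compact in $D$. If $x\in\partial\Omega_\lambda$, then $h(x,\cdot)$ has a zero of modulus $\lambda$. This zero is real by (R), and it is not negative because $u(x,-\lambda)>0$. So $h(\cdot,\lambda)$ vanishes on $\partial\Omega_\lambda$, and $\lambda$ is a Dirichlet eigenvalue of $-\frac12\Delta$ in $\Omega_\lambda$. The Faber--Krahn inequality gives
$$
|\Omega_\lambda|\ge c_n\lambda^{-n/2}\ge c_n(\beta^*)^{-n/2},\qquad c_n>0.
$$
Letting $\lambda\uparrow\beta^*$, we see that $\{\beta=\beta^*\}$ has positive measure. But the nonzero real analytic function $h(\cdot,\beta^*)$ vanishes on that set, which is a contradiction.

Thus $\beta(x_0)=\infty$ for some $x_0\in D$. Let $P$ be a polynomial with the same zeros as $h(x_0,\cdot)$. Then $g=g_0P/h(x_0,\cdot)$ is entire and has the same zeros as $g_0$. The last assertion follows from Krein's theorem and (\ref{var}), applied to $P(k^2/2)/U(x_0,k)$.
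\end{proof}

From now on $x_0$ and $r$ are those of Proposition \ref{escape}.

\subsection{Waves that vanish in finite time}

We use the convention $\widehat G(k)=\int e^{ikt}G(t)\,dt$. Let $w(t,x)$ be the distribution, supported in $t\ge0$, whose transform in $t$ is $U(x,k)$ for $\im k>0$. It solves
$$
(\partial_t^2-\Delta)w=0\ \text{ in }\R\times D,\qquad w=\delta_0(t)\ \text{ on }\R\times\partial D .
$$
Convolution in $t$ is denoted by $\star$. Note that $G\star w$ is smooth if $G\in C_c^\infty(\R)$.

\begin{lemma}\label{extinct}
Assume {\rm(R)} and let $T>r$. There is a real function $G\in L^2(\R)$, even or odd, supported in $[-T,T]$ and not smooth, such that $H=G\star w$ vanishes for $|t|>T$ and has the same parity in $t$ as $G$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the closed subspace of $L^2(\R)$ formed by the functions supported in $[-T,T]$ whose transform vanishes at every $\pm k_j$. Multiply $g(k^2/2)$ by a Beurling--Malliavin multiplier of small type and by $\sin(\eps k)/k$ with $\eps$ small. By the Paley--Wiener theorem we obtain a nonzero element of $\mathcal N$ supported in $(-T,T)$. Its small translates are linearly independent and belong to $\mathcal N$, so $\dim\mathcal N=\infty$. If $\mathcal N$ were contained in the Sobolev space $W^{1,2}(\R)$, the closed graph theorem and Rellich's theorem would make its unit ball compact. Hence some $G\in\mathcal N$ is not smooth. As $\mathcal N$ is invariant under conjugation and reflection, $G$ can be taken real and even or odd.

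By (\ref{pf}), $\widehat G(k)U(x,k)$ is entire. It grows at most polynomially in $|\im k|\le1$, because the quotients $\widehat G(k)/(k\mp k_j)$ are bounded there uniformly in $j$. We can therefore move the line of Fourier inversion from $\im k=1$ to $\im k=-1$. Since $U$ is even in $k$, this gives $G\star w=G\star\check w$, where $\check w(t,x)=w(-t,x)$. Both assertions about $H$ follow.
\end{proof}

\section{Fundamental lemmas}

Let $S(y)=-d\nu(y)$ be the shape operator of $\partial D$. Its eigenvalues $c_1,\dots,c_{n-1}$ are the principal curvatures, positive for a ball. Put
$$
\Phi(y,t)=y+t\nu(y),\qquad \rho(y)=\max\{t:\ \Phi(y,t)\in\overline D,\ d(\Phi(y,t))=t\}.
$$
A time $t$ is \emph{focal} for $y$ if $\det(I-tS(y))=0$, which means that $(y,t)$ is a critical point of $\Phi$. We recall some standard facts (see \cite{LN}). The function $\rho$ is positive and continuous, and there is no focal time in $[0,\rho(y))$. The \emph{cut locus} $\Cut=\{\Phi(y,\rho(y)):y\in\partial D\}$ is a compact subset of $D$ of measure zero. The map $\Phi$ is a diffeomorphism from $\{0\le t<\rho(y)\}$ onto $\overline D\setminus\Cut$.

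A ray $t\mapsto x+t\omega$, $|\omega|=1$, is called \emph{regular} for a distribution at time $t$ if no covector $(t,x+t\omega;\sigma,-\sigma\omega)$, $\sigma\ne0$, is in the wave front set of that distribution. Otherwise it is \emph{singular}. For a solution of the wave equation in $\R\times D$, this property does not depend on $t$ as long as the ray stays in $D$ \cite[Theorem 26.1.1]{Hor}.

The first lemma collects the classical geometrical optics that we need. It does not use (R).

\begin{lemma}\label{optics}
\begin{enumerate}[(a)]
\item For each compact set $Q\subset\overline D\setminus\Cut$ there is $\delta>0$ such that, for $x=\Phi(y,d(x))\in Q$ and $t<d(x)+\delta$,
\begin{equation}\label{front}
w(t,x)=A(x)\,\delta_0(t-d(x))+B(t,x)\,{\bf 1}_{\{t>d(x)\}},
\end{equation}
where $A(x)=\det(I-d(x)S(y))^{-1/2}$ and $B$ is smooth.
\item Suppose that $\Phi(y,t)\in D$ for $0<t<L$, and let $V$ be a neighbourhood of $y$ in $\partial D$. There is a solution $w^0$ of the wave equation in $\R^{1+n}$ such that the ray $\Phi(y,t)$, $0<t<L$, is regular for $w-w^0$. It is a classical Lagrangian distribution associated with the rays $\Phi(\tilde y,\cdot)$, $\tilde y\in V$, and its principal symbol does not vanish on the ray from $y$. If $s$ is not focal for $y$, $x=\Phi(y,s)$ and $V$ is small, then only this ray passes through $x$, and
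\begin{equation}\label{amp}
\lim_{k\to\infty}\Big|\int e^{ikt}\chi(t)w^0(t,x)\,dt\Big|=|\det(I-sS(y))|^{-1/2}
\end{equation}
for every $\chi\in C_c^\infty(\R)$ equal to $1$ near $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The transport equations along the normals and Borel's lemma give a distribution $\tilde w$ of the form (\ref{front}) on $\R\times(\overline D\setminus\Cut)$, with boundary value $\delta_0(t)$, such that $(\partial_t^2-\Delta)\tilde w$ is smooth. Let $\psi$ be smooth, zero near $\Cut$, and equal to $1$ near $\partial D$ and near the shortest segments from $Q$ to $\partial D$. Then $w-\psi\tilde w$ has zero boundary values, and its source is supported in $t\ge d(x)$ and is smooth except over $\operatorname{supp}\nabla\psi$. The smooth part of the source only changes $B$. By finite speed of propagation, the other part does not reach $x\in Q$ before the time $\min\{d(x')+|x-x'|:x'\in\operatorname{supp}\nabla\psi\}$, which is larger than $d(x)$.

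(b) For a small $t_*>0$, multiply the Cauchy data of $w$ at time $t_*$ by a cutoff function equal to $1$ near $\Phi(y,t_*)$, and let $w^0$ be the free wave with these data. Then $w-w^0$ vanishes near $(t_*,\Phi(y,t_*))$, which gives the regularity of the ray. The data are conormal by (a). The remaining assertions are the propagation of Lagrangian distributions and of their principal symbols by the wave group (see \cite[Chapters 25 and 26]{Hor} and \cite[Section 1]{Dui}).
\end{proof}

A \emph{normal trajectory} of length $\ell>0$ is a Lipschitz curve $\gamma:[0,\ell]\to\overline D$ with unit speed and endpoints in $\partial D$ such that
$$
\dot\gamma(0+)=\nu(\gamma(0)),\qquad \dot\gamma(\ell-)=-\nu(\gamma(\ell)),\qquad
\ddot\gamma=\nu(\gamma)\,m\ \text{ on }(0,\ell),
$$
where $m$ is a finite nonnegative measure carried by $\{t:\gamma(t)\in\partial D\}$. At a transversal contact the last equation is the usual law of reflection.

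The normal trajectories of length at most a given number form a compact family. Indeed, with $\rho_0=\min\rho$, the measure $m$ is carried by $[\rho_0,\ell-\rho_0]$. Integrating $\ddot\gamma$ against a smooth extension of $\nu$ bounds the mass of $m$, and hence the variation of $\dot\gamma$. So every sequence has a subsequence along which $\ell$ converges, $\gamma$ converges uniformly, $\dot\gamma$ almost everywhere and $m$ weakly, and the limit is a normal trajectory.

\begin{lemma}\label{return}
Assume {\rm(R)}. Every $y\in\partial D$ is the initial point of a normal trajectory of length at most $2r$.
\end{lemma}

\begin{proof}
Let $\delta$ be given by Lemma \ref{optics}(a) for a closed collar of $\partial D$. Take $T>r$ and $G$, $H$ as in Lemma \ref{extinct}. We first prove the following.

\medskip
\noindent$(*)$\quad\emph{If $t_0\in\operatorname{sing\,supp}G$ and $G$ is smooth on $(-\infty,t_0-\delta/2)$, then for every $y\in\partial D$ the ray $\Phi(y,t-t_0)$ is singular for $H$ when $t-t_0$ is small and positive.}

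\medskip
Subtracting a test function, we may assume that $G$ is supported in $(t_0-2\delta/3,\infty)$. For $x$ in the collar and $t<t_0+\delta/3$, (\ref{front}) gives, with $d=d(x)$,
\begin{equation}\label{volt}
(G\star w)(t,x)=A(x)G(t-d)+\int_0^\infty G(t-d-s)B(d+s,x)\,ds .
\end{equation}
For fixed $x$ this is an elliptic operator of order zero applied to $G$, so it is singular at $t=t_0+d$. For fixed $t-d$ it is smooth in $x$, so its wave front set is conormal to the level sets of $t-d(x)$. This proves $(*)$.

We now use the theorem of Melrose and Sj\"ostrand \cite{MSj}, in the form \cite[Theorem 24.5.3]{Hor}: outside the wave front set of its Dirichlet data, the boundary wave front set of a solution of the wave equation is a union of maximal generalized bicharacteristics. Parametrized by time, these project to unit speed curves with $\ddot\gamma=\nu(\gamma)m$ and $m$ as above. (The tangential variables satisfy Hamilton's equations throughout, $d(\gamma(t))+Kt^2$ is convex near the boundary, and diffractive contacts are isolated.) The Dirichlet data of $H$ are $G(t)$, whose wave front set only contains directions of perpendicular incidence.

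Apply $(*)$ to the first singularity $t_0\ge-T$ of $G$. The singularity of $H$ that leaves $y$ at time $t_0$ continues until it meets $\partial D$ perpendicularly. Since $H=0$ for $t>T$, it does so by time $T$. We get a normal trajectory from $y$ of length at most $2T$. Let $T\downarrow r$ and use compactness.
\end{proof}

\begin{remark}
For convex $D$ this already shows that (R) forces a ball. Let $y$ be a boundary point farthest from $x_0$. The normal ray from $y$ passes through $x_0$ and stays in $D$ for a length at least $|y-x_0|+r$. Hence $|y-x_0|\le r$. The remaining lemmas are needed for non-convex domains.
\end{remark}

\begin{lemma}\label{caustic}
Assume {\rm(R)}. If $s>0$ is focal for $y$ and $\Phi(y,t)\in D$ for $0<t\le s$, then $\Phi(y,s)\in\Cut$.
\end{lemma}

\begin{proof}
Suppose that $x_1=\Phi(y,s)\notin\Cut$, and let $Q\subset D\setminus\Cut$ be a closed ball centred at $x_1$. For $\chi\in C_c^\infty(0,2s)$ equal to $1$ near $s$, put
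$$
W_k(x)=\int e^{ikt}\chi(t)w(t,x)\,dt .
$$
We obtain two incompatible bounds for $W_k$ as $k\to+\infty$.

\medskip\noindent{\bf 1.} \emph{Upper bound.} Split $w$ by a smooth cutoff in $t-d(x)$. By (\ref{front}) and the polynomial bound for $U$, there are $N$ and $\delta>0$ such that, uniformly for $x\in Q$ and $\im\zeta\ge2$,
$$
f(\zeta):=\frac{e^{-i\zeta d(x)}U(x,\zeta)}{A(x)}=1+O(|\zeta|^{-1})+O\big(|\zeta|^Ne^{-\delta\im\zeta}\big).
$$
Fix a small $\eps>0$, put $M=(N+1)/\delta$, and consider the rectangle
$$
\mathcal R=\{\eta:\ |\re\eta|<1,\ \eps/4<\im\eta<M+1\}.
$$
By (R), for large $k$ the function $f(k+\eta\log k)$ has no zeros in $\mathcal R$. So it has an analytic logarithm $L_k(\eta)$ there, which we can choose with
$$
\re L_k\le K\log k\ \text{ in }\mathcal R,\qquad |L_k|\le K/k\ \text{ in }\mathcal R\cap\{\im\eta>M\}.
$$
The Borel--Carath\'eodory inequality gives $|L_k|\le K\log k$ on compact subsets of $\mathcal R$. The three circles theorem, applied along a finite chain of discs, improves this to $|L_k|\le Kk^{-\vartheta}\log k$, with $\vartheta>0$ depending on the compact set. Thus $L_k\to0$ locally uniformly. It follows that $U(x,\zeta)$ is bounded for $x\in Q$, $\im\zeta=\eps\log k$ and $|\re\zeta-k|\le k/2$. Now
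$$
W_k(x)=\frac1{2\pi}\int_{\im\zeta=\eps\log k}\widehat\chi(k-\zeta)\,U(x,\zeta)\,d\zeta ,
$$
and on this line $|\widehat\chi(k-\zeta)|\le K_l\,k^{2s\eps}(1+|k-\re\zeta|)^{-l}$ for every $l$. The part $|\re\zeta-k|>k/2$ is negligible by the polynomial bound. As $\eps$ is arbitrary,
\begin{equation}\label{upper}
\sup_Q|W_k|=O(k^\eps)\quad\text{for every }\eps>0 .
\end{equation}

\noindent{\bf 2.} \emph{Lower bound.} Let $\chi_1$ and $\psi$ be cutoff functions equal to $1$ near $x_1$ and near $\nu(y)$ respectively, and put $V_k=\psi(-i\nabla/k)(\chi_1W_k)$. The Fourier multiplier is a convolution with a kernel whose $L^1$ norm does not depend on $k$, so $V_k$ also satisfies (\ref{upper}). If the supports of $\chi$, $\chi_1$ and $\psi$ are small, then by Lemma \ref{optics}(b) replacing $w$ by $w^0$ changes $V_k$ by $O(k^{-\infty})$. Hence $V_k$ is an oscillatory function of order zero associated with the Lagrangian manifold $\{(\Phi(\tilde y,t),\nu(\tilde y))\}$, with nonzero principal symbol at $(x_1,\nu(y))$.

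Take the origin at $x_1$ and write $x=(x',x'')$, with $x'$ in $\ker(I-sS(y))\simeq\R^q$, $q\ge1$, and $x''$ orthogonal to that space. The tangent vectors of the Lagrangian manifold at $(x_1,\nu(y))$ are $((I-sS)v+a\nu,\,-Sv)$, with $v\perp\nu(y)$ and $a\in\R$. So $x''$ and the variable $\theta$ dual to $x'$ are local coordinates on it, and $dx'=0$ at that point. The corresponding representation \cite[Section 1]{Dui} is
$$
V_k(x',0)=k^{q/2}\int_{\R^q}e^{ik(x'\cdot\theta+\varphi(\theta))}\,b(\theta,k)\,d\theta+O(k^{-\infty}),
$$
where $b=b_0+O(1/k)$ has compact support, $b_0(0)\ne0$ and $\varphi(\theta)=\varphi(0)+O(|\theta|^3)$. Average this over $x'$ with the centred Gaussian law of covariance $k^{-6/5}I$. Up to a negligible term the result is
$$
k^{q/2}\int e^{-k^{4/5}|\theta|^2/2}\,e^{ik\varphi(\theta)}\,b(\theta,k)\,d\theta .
$$
The substitution $\theta=k^{-2/5}\tilde\theta$ and dominated convergence show that its modulus is asymptotic to $(2\pi)^{q/2}|b_0(0)|\,k^{q/10}$. This contradicts (\ref{upper}).
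\end{proof}

For $y\in\partial D$ write $y'=\Phi(y,2r)$, and define
$$
\Sigma=\big\{y\in\partial D:\ \Phi(y,t)\in D\text{ for }0<t<2r,\quad y'\in\partial D,\quad\nu(y')=-\nu(y)\big\}.
$$
The map $y\mapsto y'$ is an involution of $\Sigma$.

\begin{lemma}\label{open}
Assume {\rm(R)}. The set $\Sigma$ is nonempty and open in $\partial D$, and
\begin{equation}\label{jac}
|\det(I-2rS(y))|=1,\qquad y\in\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
If $y$ is a boundary point nearest to $x_0$, its normal ray runs along a diameter of the ball $B(x_0,r)\subset D$. By Lemma \ref{return}, $y\in\Sigma$.

For $y$ near a point of $\Sigma$, the normal ray first meets $\partial D$ transversally, at a time $\ell(y)$ which is smooth in $y$ and close to $2r$. The reflected ray then stays in $D$ for a time at least $r$. By Lemma \ref{return}, the incidence at time $\ell(y)$ is perpendicular. Differentiating $y+\ell(y)\nu(y)\in\partial D$ and taking the scalar product with $\nu(y)$ gives $d\ell=0$. So $\ell=2r$, and $\Sigma$ is open.

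To prove (\ref{jac}) we compare the wave emitted at $y$ with the wave absorbed at $y'$. Take $\delta$ as in $(*)$, $0<\eps<\delta/20$, $T=r+\eps$, and $G$, $H$ as in Lemma \ref{extinct}. A singular ray leaving a point of $\Sigma$ stays in $D$ for a time $2r$. So every $t_0$ to which $(*)$ applies satisfies $t_0+2r\le T$, that is, $t_0\le-T+2\eps$. Consequently $G$ has a singularity in $[-T,-T+2\eps]$ and none in $(-T+2\eps,-T+10\eps]$. Let $G_-$ be the product of $G$ with a real smooth function that equals $1$ for $t\le-T+8\eps$ and $0$ for $t\ge-T+10\eps$. Then
\begin{equation}\label{ends}
H(t,x)=(G_-\star w)(t,x)\ \text{ if }t<-T+8\eps,\qquad
H(t,x)=\pm(G_-\star w)(-t,x)\ \text{ if }t>T-8\eps .
\end{equation}

Fix $y\in\Sigma$ and a small $s\in(0,\eps)$, and put $x_1=\Phi(y,s)$ and $x_2=\Phi(y,2r-s)=\Phi(y',s)$. The times $s$ and $2r-s$ are not focal. Take $w^0$ from Lemma \ref{optics}(b), with $V$ small enough for both points. By (\ref{front}), $w-w^0$ is smooth near $(-\infty,\delta)\times\{x_1\}$. So $H-G_-\star w^0$ is smooth near $(t,x_1)$ for $t<-T+8\eps$. Propagating along the chord, we see that the rays of direction $\nu(y)$ that reach $x_2$ before time $T+4\eps$ are regular for $H-G_-\star w^0$. Over $x_2$ and for $t>T-8\eps$, neither term has singularities in any other direction, by (\ref{ends}) and (\ref{volt}). Therefore
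$$
(G_-\star w^0)(t,x_2)\mp(G_-\star w)(-t,x_2)\quad\text{is smooth for }T-8\eps<t<T+4\eps .
$$
This remains true if $w^0(\cdot,x_2)$ is cut off near $2r-s$ and $w(\cdot,x_2)$ is cut off near $s$. Both terms then have compact support and singular support in $[T-2\eps-s,\,T-s]$, so the expression becomes a test function. Take Fourier transforms and use (\ref{amp}), (\ref{front}) and $|\widehat G_-(-k)|=|\widehat G_-(k)|$. We get
$$
|\widehat G_-(k)|\,\Big(|\det(I-(2r-s)S(y))|^{-1/2}-\det(I-sS(y'))^{-1/2}+o(1)\Big)=O(k^{-\infty}).
$$
As $G_-$ is not smooth, $\widehat G_-$ is not rapidly decreasing, and the two determinants have the same modulus. Letting $s\downarrow0$ gives (\ref{jac}).
\end{proof}

\section{Characterization of the ball}

In a non-convex domain, a limit of chords starting in $\Sigma$ might touch the boundary tangentially. We first rule this out.

\begin{lemma}\label{closed}
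Assume {\rm(R)}. Then $\Sigma$ is closed, and so it is a union of components of $\partial D$.
\end{lemma}

\begin{proof}
Suppose that $\Sigma$ is not closed. Take a point of $\Sigma$ very close to $\partial D\setminus\Sigma$, and the largest open geodesic ball about it contained in $\Sigma$. The boundary of this ball contains a point $y_0\in\overline\Sigma\setminus\Sigma$. Let $E=\nu(y_0)^\perp$, and let $e\in E$ be the inner unit normal of the geodesic ball at $y_0$. If $v\in E$ and $v\cdot e>0$, then $\exp_{y_0}(sv)\in\Sigma$ for small $s>0$.

The segment $\gamma_0(t)=\Phi(y_0,t)$, $0\le t\le2r$, lies in $\overline D$ and meets $\partial D$ perpendicularly at $y_0'$. Since $y_0\notin\Sigma$, the compact set
$$
\mathcal T=\{t\in(0,2r):\gamma_0(t)\in\partial D\}
$$
is nonempty. These contacts are tangential, so $n_t:=\nu(\gamma_0(t))\in E$ for $t\in\mathcal T$. Write $S=S(y_0)$, $S'=S(y_0')$ and $J(t)=(I-tS)e$. Differentiating $\nu(y')=-\nu(y)$ on $\Sigma$ and passing to the limit gives the second of the relations
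\begin{equation}\label{bc}
\dot J(0)=-SJ(0),\qquad\dot J(2r)=S'J(2r).
\end{equation}

\noindent{\bf 1.} \emph{There is $\alpha>0$ such that $J(t)\cdot n_t\ge\alpha$ on $\mathcal T$.} Let $t\in\mathcal T$. The chords starting in $\Sigma$ lie in $D$, so $(I-tS)v\cdot n_t\ge0$ whenever $v\cdot e>0$. Hence $(I-tS)n_t=\alpha_te$ with $\alpha_t=J(t)\cdot n_t\ge0$. If $\alpha_t=0$, then $t$ is focal for $y_0$. Points of $\Sigma$ near $y_0$ then have focal points near $\gamma_0(t)\in\partial D$, and so outside $\Cut$. This contradicts Lemma \ref{caustic}. The claim follows by compactness.

\medskip\noindent{\bf 2.} \emph{The only normal trajectory $\gamma$ from $y_0$ of length $\ell\le2r$ is $\gamma_0$.} The two curves agree at first. Suppose that they agree on $[0,t_0]$, with $0<t_0<\ell$. If $t_0\notin\mathcal T$, they clearly agree a little longer. If $t_0\in\mathcal T$, then
$$
\gamma(t)-\gamma_0(t)=\int_{[t_0,t)}(t-\sigma)\,\nu(\gamma(\sigma))\,m(d\sigma)
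$$
lies in a narrow cone about $n_{t_0}$ for $t$ in a short interval $[t_0,t_1)$. Since $\gamma_0(t)\in\overline D$, we have $\gamma(t)\in D$ as soon as $m([t_0,t))>0$. So the restriction of $m$ to $[t_0,t_1)$ is at most a single atom. The velocity just before that atom is tangent to $\partial D$, and the atom would increase the speed. Hence $m=0$ on $[t_0,t_1)$. It follows that $\gamma=\gamma_0$ on $[0,\ell]$, and $\ell=2r$ because the contacts in $\mathcal T$ are not perpendicular.

\medskip\noindent{\bf 3.} We now move the initial point in the obstructed direction. Let $\gamma_s$ be a normal trajectory from $y_s=\exp_{y_0}(-se)$, with length $\ell_s\le2r$ and measure $m_s$ of mass $|m_s|$. By compactness and step 2, $\ell_s\to2r$ and $\gamma_s\to\gamma_0$ as $s\downarrow0$. The supports of the $m_s$ can accumulate only on $\mathcal T$. Integrating the equation of motion twice gives, uniformly in $t$,
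\begin{equation}\label{lin}
\gamma_s(t)=\gamma_0(t)-sJ(t)+O(s^2+|m_s|).
\end{equation}
Let $\xi(t)$ be the orthogonal projection of $\gamma_s(t)-y_0$ on $E$, so that $\xi=O(s+|m_s|)$. Since $\gamma_s$ is perpendicular to $\partial D$ at both ends,
$$
\dot\xi(0)=-S\xi(0)+o(|\xi(0)|),\qquad\dot\xi(\ell_s)=S'\xi(\ell_s)+o(|\xi(\ell_s)|).
$$
Using $\ddot J=0$, (\ref{bc}) and the symmetry of $S$ and $S'$, we obtain
$$
\int J(t)\cdot\nu(\gamma_s(t))\,m_s(dt)=\Big[J\cdot\dot\xi-\dot J\cdot\xi\Big]_0^{\ell_s}=o(s+|m_s|).
$$
By step 1 the left hand side is at least $\alpha|m_s|/2$ for small $s$. Thus $|m_s|=o(s)$. For $t\in\mathcal T$, (\ref{lin}) now reads $\gamma_s(t)=\gamma_0(t)-sJ(t)+o(s)$, with $J(t)\cdot n_t>0$. This point is outside $\overline D$ for small $s$, which is a contradiction.
\end{proof}

Recall that the Bondesson class consists of the infinitely divisible laws on $[0,\infty)$ whose L\'evy measure has a completely monotone density.

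\begin{theorem}\label{main}
Let $D\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. The following statements are equivalent.
\begin{enumerate}[(a)]
\item $D$ is a ball.
\item For every $x\in D$, $u(x,z)=\prod_j(1-z/\beta_j)/(1-z/\alpha_j)$ for some sequences $0<\alpha_j<\beta_j\le\infty$ with $\sum_j1/\alpha_j<\infty$, which may depend on $x$.
\item For every $x\in D$, the exit time from $D$ of Brownian motion started at $x$ has a law in the Bondesson class.
\item For every $x\in D$, all the zeros of the meromorphic function $u(x,\cdot)$ are real.
\item The set of non-real $z$ such that $u(x,z)=0$ for some $x\in D$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Formula (\ref{ball}) shows that (a) implies (b). Under (b) the law is infinitely divisible with L\'evy density $\sum_j\int_{\alpha_j}^{\beta_j}e^{-\lambda t}\,d\lambda$, which gives (c). Under (c), $-\log u(x,-\lambda)$ is a complete Bernstein function of $\lambda$, so it extends analytically to the complement of $(-\infty,0]$ \cite[Chapter 6]{SSV}. This gives (d), and (d) clearly implies (e).

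Assume (e), which is (R). By Lemmas \ref{open} and \ref{closed}, $\Sigma$ is a nonempty compact hypersurface without boundary. The map $\Phi:\Sigma\times(0,2r)\to D$ is proper, and it is invariant under the diffeomorphism
\begin{equation}\label{inv}
(y,t)\mapsto(y',2r-t).
\end{equation}
By Lemma \ref{caustic} its critical values lie in $\Cut$. Hence the number of preimages of a point is finite and locally constant on $D\setminus\Cut$.

Let $x\in D\setminus\Cut$, and let $p$ be its nearest boundary point. If $d(x)$ is small, every preimage of $x$ has $t$ close to $0$ or to $2r$. The preimages are then exactly $(p,d(x))$ and $(p',2r-d(x))$ if $p\in\Sigma$, and there are none if $p\notin\Sigma$. The same description holds for every $x\in D\setminus\Cut$, because the segment from $x$ to $p$ avoids $\Cut$ and the number of preimages is constant along it. Therefore
$$
d(\Phi(y,t))=\min(t,2r-t)
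$$
whenever $y\in\Sigma$, $0<t<2r$ and $\Phi(y,t)\notin\Cut$. The regular points of $\Phi$ are dense and $\Cut$ is nowhere dense, so this identity holds on all of $\Sigma\times(0,2r)$.

It follows that $\rho=r$ on $\Sigma$, and there are no focal times in $(0,r)$. By (\ref{inv}) there are none in $(r,2r)$, and by (\ref{jac}) the time $2r$ is not focal. Thus every principal curvature at every point of $\Sigma$ satisfies
\begin{equation}\label{gap}
c_i=\frac1r\qquad\text{or}\qquad c_i<\frac1{2r}.
\end{equation}

Let $y^*$ be a point of $\Sigma$ farthest from the origin. Then $\nu(y^*)=\pm y^*/|y^*|$, and the sign is negative, since otherwise $(y^*)'\in\Sigma$ would be farther. So all the principal curvatures at $y^*$ are positive. By (\ref{gap}), $|1-2rc_i(y^*)|\le1$, with equality only if $c_i(y^*)=1/r$. By (\ref{jac}) the product of these numbers is $1$, so all the curvatures at $y^*$ equal $1/r$. By continuity and (\ref{gap}), the same holds on the whole component of $\Sigma$ that contains $y^*$.

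This component is therefore a sphere of radius $r$, with $\nu$ pointing to its centre. By the definition of $\Sigma$, its open diameters lie in $D$. So $D$ contains an open ball whose boundary is contained in $\partial D$. Since $D$ is connected, it equals that ball.
\end{proof}

\begin{remark}
A non-real zero persists when $x$ is moved slightly. So every smooth bounded domain other than a ball has a nonempty open set of starting points whose exit laws are outside the Bondesson class. In analytic terms, for such a domain the solution of $(\Delta+\lambda)U=0$ with $U=1$ on $\partial D$ vanishes somewhere in $D$ for an unbounded set of non-real $\lambda$.
\end{remark}

\section{Examples}\label{S5}

\subsection{A spherical shell}

Let $D=\{x\in\R^3:a<|x|<b\}$ with $0<a<b$, and put $p=|x|-a$ and $q=b-|x|$. Then
$$
U(x,k)=\frac{b\sin(kp)+a\sin(kq)}{|x|\sin(k(b-a))}.
$$
Suppose that $p\ge q$ and $\im k>0$, so that $\omega=e^{ik(p-q)}$ has modulus at most $1$. The numerator vanishes if and only if
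$$
e^{ik(p+q)}\,\frac{a+b\omega}{b+a\omega}=1,
$$
and the left hand side has modulus less than $1$. Hence $u(x,\cdot)$ has only real zeros whenever $|x|\ge(a+b)/2$. Condition (d) of Theorem \ref{main} therefore cannot be reduced to an open set of starting points.

\subsection{Convex polytopes}

Here the propagation theorem does not apply, but the argument of Section \ref{S2} can be completed in another way.

\begin{proposition}\label{poly}
If $D$ is a bounded open convex polytope in $\R^n$, $n\ge2$, then $u(x,z)=0$ for some $x\in D$ and some non-real $z$.
\end{proposition}

\begin{proof}
Suppose not. Formula (\ref{pf}) holds in $C(\overline D)$, and (\ref{var}) follows by comparison with the half-spaces that define $D$. Since $\phi_1>0$, the proof of Proposition \ref{escape} applies with $j=1$ and gives $P=1$. Take the origin at $x_0$. By Krein's theorem,
$$
F_x(\kappa)=U(x,i\kappa)/U(0,i\kappa)
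$$
is an entire function of exponential type $r-d(x)\le|x|$.

Let $d_i(x)=r_i-x\cdot\omega_i$ be the distances to the hyperplanes of the facets, and let $\mathcal I=\{i:r_i=r\}$. Choose $\eta>0$ such that $r_i>r+\eta$ for $i\notin\mathcal I$, and such that each point of $\partial D\cap B(0,r+\eta)$ is at distance at least $\eta$ from all the hyperplanes but one. For $\kappa>0$, the function $\sum_ie^{-\kappa d_i}-U(\cdot,i\kappa)$ is annihilated by $\Delta-\kappa^2$. Its boundary values are $O(e^{-\eta\kappa})$ inside $B(0,r+\eta)$ and $O(1)$ outside. By the Feynman--Kac formula and (\ref{var}), applied to $D$ and to $B(0,r+\eta)$, it is $O(e^{-(r+\eta/2)\kappa})$ at each $x$ with $|x|<\eta/8$. For these $x$,
$$
F_x(\kappa)-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e^{\kappa x\cdot\omega_i}=O(e^{-\eta\kappa/4}),\qquad\kappa\to+\infty .
$$
The left hand side is entire of type at most $\eta/8$. A nonzero function of that type cannot decay at this rate along a ray, so it vanishes identically. By analyticity in $x$, it vanishes for all $x\in\overline D$. On $\partial D$ the function $F_x$ does not depend on $x$. Comparing the coefficients of $\kappa^2$, we find that the nonzero quadratic form $\sum_{i\in\mathcal I}(x\cdot\omega_i)^2$ is constant on $\partial D$. Then $D$ is an ellipsoid, which is absurd.
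\end{proof}

\subsection{The equilateral triangle}

Exit times from this domain were studied in \cite{SW} and \cite{AFR}. If the inradius is $r$, the distances $d_1,d_2,d_3$ to the sides add up to $3r$, and one checks directly that
$$
U(x,k)=\sum_{i=1}^3\frac{\sin\big(k(3r/2-d_i(x))\big)}{\sin(3kr/2)}.
$$
At the centre this gives
$$
\E[e^{z\tau}]=\frac{3}{1+2\cos(r\sqrt{2z})}
=\prod_{j\ge1,\ 3\nmid j}\Big(1-\frac{9r^2z}{2\pi^2j^2}\Big)^{-1}.
$$
So the exit time from the centre is an infinite convolution of exponential laws, as it is for the disc, although by Proposition \ref{poly} other starting points have non-real zeros. Thus a single starting point does not characterize the disc when corners are allowed. We do not know whether it does among smooth domains, nor whether Theorem \ref{main} holds for all bounded Lipschitz domains.

\end{document}
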